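\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Data assimilation for rotating flows from surface observations]
{Continuous Data Assimilation for Rapidly Rotating 3D Navier--Stokes Flows from Surface Observations}
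\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\keywords{Continuous data assimilation; rotating Navier--Stokes equations; Navier-slip boundary conditions; surface observations; inertial waves; unique continuation}
\subjclass[2020]{Primary 35Q30; Secondary 76U05, 93B07, 93C20, 35B40}

\begin{abstract}
We consider a homogeneous viscous fluid in a rotating three-dimensional basin with Navier-slip walls. The basin is a bounded Lipschitz domain between two graphs, the upper of which is Lipschitz. Finitely many measurements of the tangential velocity, distributed over the whole upper surface, are fed back through the surface boundary condition by the scheme of Del Sarto and Priyasad. We prove that every Leray--Hopf solution of the assimilated system converges exponentially to the reference flow, at any Reynolds number and any prescribed rate, once the gain, the resolution and the rotation exceed explicit polynomial thresholds. The reference flow is assumed to have bounded force, bounded energy, and a symmetric gradient whose $\rL^2$ norm has a finite time-averaged fourth power. The main ingredient is a H\"older estimate, uniform in the frequency, which shows that an inertial wave is determined by its surface velocity, with no smallness or further smoothness assumption on the topography. In an annular basin we show that the conclusion fails without rotation. On the $\beta$-plane, with $\beta$ large, we obtain synchronisation from an arbitrary boundary arc for all weak solutions with bounded force and energy.
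\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Surface data assimilation for rotating fluids}
Surface currents are much easier to measure than the flow beneath them, and it is a long-standing question in oceanography how far surface data constrain the deep circulation \cite{Ghil}. We study this question for a homogeneous fluid under a rigid lid. Write $x=(x_h,x_3)\in\R^2\times\R$, where $e_3$ is the axis of rotation.

\begin{asu}[Basin]\label{asu:basin}
The set
\[
\Omega=\{x: x_h\in S,\ h_-(x_h)<x_3<h_+(x_h)\}
\]
is a bounded Lipschitz domain. Here $S\subset\R^2$ is a bounded connected Lipschitz domain, $h_-<h_+$ on $S$, and $h_+$ is Lipschitz continuous. The observed surface $\Gamma$ is the graph of $h_+$.
\end{asu}

Sloping shores, vertical coasts, islands, seamounts and underwater cliffs are all allowed, and the surface need not be orthogonal to the axis. With $Ju:=e_3\times u$, the reference flow solves
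\begin{equation}\label{eq:nse}
\left\{
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+fJu+\nabla p&=g,\qquad \nabla\cdot u=0,&&\text{in }\Omega,\\
(2\nu D(u)n)_\tau+\alpha u_\tau&=0,\qquad u\cdot n=0,&&\text{on }\partial\Omega,\\
u(0)&=u_0.
\end{aligned}
\right.
\end{equation}
The parameters are the viscosity $\nu>0$, the Coriolis parameter $f\in\R$ and the wall friction $\alpha\ge0$. We write $D(u)$ for the symmetric gradient, $n$ for the outer normal, and $(\cdot)_\tau$ for the tangential part of a vector.

Let $T_\Gamma u:=u_\tau|_\Gamma$. The data are $y_\delta=P_\delta T_\Gamma u$, where $P_\delta$ has finite rank and resolves the length $\delta$. We use the boundary nudging scheme introduced, in two dimensions and without rotation, by Del Sarto and Priyasad \cite{DP}:
\begin{equation}\label{eq:da}
\left\{
\begin{aligned}
\partial_tv-\nu\Delta v+(v\cdot\nabla)v+fJv+\nabla q&=g,\quad \nabla\cdot v=0,&&\text{in }\Omega,\\
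\bigl(2\nu D(v)n+\alpha v+\mu\mathbf 1_\Gamma P_\delta^*(P_\delta T_\Gamma v-y_\delta)\bigr)_\tau&=0,\quad v\cdot n=0,&&\text{on }\partial\Omega,\\
v(0)&=v_0.
\end{aligned}
\right.
\end{equation}
The only correction is a surface stress proportional to the current misfit, with gain $\mu>0$. Formally, the error $w=v-u$ satisfies
\begin{equation}\label{eq:balance}
\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2+a_{\mu,\delta}(w,w)=-\int_\Omega w\cdot D(u)w\dd x,
\end{equation}
where $\|\cdot\|$ is the norm of $\rL^2(\Omega)$ and
\[
a_{\mu,\delta}(z,z):=2\nu\|D(z)\|^2+\alpha\|z_\tau\|_{\rL^2(\partial\Omega)}^2+\mu\|P_\delta T_\Gamma z\|_{Y_\delta}^2 .
\]
Fields supported in the interior do not feel the feedback. Hence the spectral gap of $a_{\mu,\delta}$ is $O(\nu)$, whatever $\mu$ and $\delta$ are. An argument based on \eqref{eq:balance} alone, such as that of \cite{DP}, therefore needs $D(u)=O(\nu)$ on average, which is a bound on the Reynolds number.

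The Coriolis force does not appear in \eqref{eq:balance}. Our aim is to show that it nevertheless removes this bound. The mechanism is that inertial waves carry the error to the surface, where the feedback absorbs it. The main task is to prove that no bottom topography can shelter a wave from the surface.

\subsection{Related works and main contribution}
Nudging with general interpolants is due to Azouani, Olson and Titi \cite{AOT}. It was extended to the three-dimensional Navier--Stokes equations in \cite{BP} and to the primitive equations of the ocean in \cite{Pei}. In these works, both the data and the feedback are distributed throughout the fluid. Observations in a subdomain were considered in \cite{BBJ}, with recovery up to a given accuracy, and exact recovery if the subdomain is large. The closest work is \cite{DP}, from which we take the algorithm, its variational formulation, and the idea of comparing the damping with a long-time average of $D(u)$. That paper also identifies the order $\nu$ of the gap. On the periodic $\beta$-plane, the influence of rotation on determining modes and nodes is studied in \cite{MW}.

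The damping of a rotating fluid by its walls is the subject of Ekman layer theory, see \cite{Greenspan,CDGG} and, for topography, \cite{CFG}. That theory relies on friction at the bottom and on a description of the inviscid limit flow. Here the bottom may be frictionless, and the inviscid waves are not known. They solve the Poincar\'e problem, a hyperbolic equation with conditions on a closed boundary. It has a complete set of modes in ellipsoids \cite{BR}, but in other geometries continuous spectrum and wave attractors occur \cite{Ralston,CdVSR}.

The main contribution of this paper is a quantitative uniqueness theorem for the Poincar\'e problem with data on the surface only, and the resulting convergence theorem for \eqref{eq:da} without a bound on the Reynolds number. We are not aware of an earlier version of either. The proof uses no spectral decomposition and no boundary layer expansion.

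Several ideas are borrowed. Constantin, Kiselev, Ryzhik and Zlato\v s \cite{CKRZ} showed that a large skew-symmetric term enhances dissipation unless it has $\rH^1$ eigenfunctions. In our setting the obstruction would be an eigenfunction that vanishes on $\Gamma$. We pass from frequency-wise estimates to estimates in time as Burq and Zworski do \cite{BZ}. Our multipliers combine a Rellich-type dilation with the classical device of testing a wave equation with a primitive of the solution \cite{Lady}, with depth in the role of time.

\subsection{Main results}
Let $\cV$ be the set of divergence-free fields in $\rC_c^\infty(\Omega)$, let $H$ be its closure in $\rL^2(\Omega)$, and let $V:=H\cap\rH^1(\Omega)$. The complexifications are $H_\CC$ and $V_\CC$. We allow $g\in\rL^\infty(0,\infty;V')$, which includes a wind stress on $\Gamma$. The notions of solution are recalled in Section~\ref{sec:setting}.

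\begin{asu}[Surface observations]\label{asu:obs}
The spaces $Y_\delta$ are finite-dimensional Hilbert spaces, the linear maps $P_\delta:\rL^2(\Gamma;\R^3)\to Y_\delta$ have norm at most $C_P$, and
\[
\|T_\Gamma z\|_{\rL^2(\Gamma)}^2\le C_P\bigl(\|P_\delta T_\Gamma z\|_{Y_\delta}^2+\delta\|z\|_{\rH^1}^2\bigr)\qquad\text{for all }z\in V,
\]
with $C_P$ independent of $\delta$.
\end{asu}

Averages over cells of size $\delta$ have this property, see Example~\ref{exa:cells}. We measure how far a field is from being a gradient by the seminorm
\[
\|F\|_*:=\sup\{|\langle F,\phi\rangle|:\phi\in\cV,\ \|\phi\|_{\rH^2}\le1\},
\]
with complex test fields when $F$ is complex. Thus $z\in H_\CC$ is an inertial mode of frequency $\omega$ exactly when $\|i\omega z+Jz\|_*=0$.

\begin{thm}[Surface observability of inertial waves]\label{thm:waves}
Under Assumption~\ref{asu:basin} there is $C=C(\Omega)$ such that, for all $\omega\in\R$ and all $z\in V_\CC$ with $\|z\|_{\rH^1}=1$,
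\begin{equation}\label{eq:waves}
\|z\|^7\le C\Bigl(\|T_\Gamma z\|_{\rL^2(\Gamma)}+\|i\omega z+Jz\|_*^{1/6}\Bigr).
\end{equation}
Moreover, if $z\in H_\CC$ and $p\in\rH^1(\Omega)$ satisfy $i\omega z+Jz+\nabla p=0$, and $p$ is constant on $\Gamma$, then $z=0$.
\end{thm}

It follows that, on average in time and along solutions, the form $a_{\mu,\delta}$ has a gap $k\nu$ with $k$ as large as we wish.

\begin{thm}[Rotation-induced coercivity]\label{thm:coercivity}
Under Assumptions~\ref{asu:basin} and~\ref{asu:obs} there is $C=C(\Omega,C_P)$ with the following property. Let $k\ge1$, $R>0$ and
\[
\mu\ge C\nu k^7,\qquad \delta\le C^{-1}k^{-7},\qquad |f|\ge C\nu k^{21}(k+R).
\]
Set $\ell=6/(\nu k)$. If $u$ and $v$ are weak solutions of \eqref{eq:nse} and \eqref{eq:da} with $\|u\|+\|v\|\le\nu R$ on $(s,s+\ell)$, then $w=v-u$ satisfies
\begin{equation}\label{eq:coercivity}
\int_s^{s+\ell}a_{\mu,\delta}(w,w)\dd t\ \ge\ \nu k\int_s^{s+\ell}\sin^2\Bigl(\frac{\pi(t-s)}{\ell}\Bigr)\|w\|^2\dd t .
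\end{equation}
\end{thm}

To state the convergence theorem, we describe the size of the reference flow by a number $G\ge1$ such that
\begin{equation}\label{eq:G}
\|g\|_{\rL^\infty(0,\infty;V')}\le\nu^2G,\qquad \limsup_{t\to\infty}\|u(t)\|\le\nu G,
\end{equation}
and by the three-dimensional counterpart of the average used in \cite{DP},
\[
M_u^D:=\limsup_{t\to\infty}\frac1t\int_0^t\|D(u(s))\|^4\dd s .
\]
Neither quantity has to be small.

\begin{thm}[Exponential synchronisation from surface data]\label{thm:sync}
Under Assumptions~\ref{asu:basin} and~\ref{asu:obs} there is $C=C(\Omega,C_P)$ with the following property. Let $\nu>0$ and $\alpha\ge0$. Let $u\in\rL^4_\loc([0,\infty);V)$ be a weak solution of \eqref{eq:nse} satisfying \eqref{eq:G} and $M_u^D<\infty$. Suppose that $k\ge C(1+\nu^{-4}M_u^D)$ and
\begin{equation}\label{eq:thresholds}
\mu\ge C\nu k^7,\qquad \delta\le C^{-1}k^{-7},\qquad |f|\ge Ck^{21}G\sqrt{\mu\nu}.
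\end{equation}
Then, for every $v_0\in H$, every Leray--Hopf solution $v$ of \eqref{eq:da} satisfies
\begin{equation}\label{eq:sync}
\|v(t)-u(t)\|\le K e^{-\nu kt}\|v_0-u_0\|\qquad\text{for all }t\ge0.
\end{equation}
The constant $K$ depends on $u$, on the parameters, and on an upper bound for $\|v_0\|$.
\end{thm}

The hypothesis $u\in\rL^4_\loc([0,\infty);V)$ is Serrin's uniqueness condition. We assume it, and make no claim about global regularity. It is not required of $v$. The exponents in \eqref{eq:thresholds} have not been optimised and are far from oceanic values. The theorem applies in the following situations.
\begin{enumerate}[(i)]
\item \emph{Flows of arbitrary Reynolds number.} If \eqref{eq:G} holds and $\|u(t)\|_{\rH^1}\le\nu G$ for all $t$, one can take $k$ of order $G^4$. The required values of $\mu/\nu$, $1/\delta$ and $|f|/\nu$ are then fixed powers of $G$.
\item \emph{All steady flows.} If $\alpha>0$ and $g\in V'$ does not depend on time, the energy identity and Korn's inequality bound every steady solution in $V$, independently of $f$. Hence, for any given $\nu$ and $g$, a single choice of $\mu$ and $\delta$ recovers all steady solutions for all large $|f|$.
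\item \emph{Planar dynamics.} If $\Omega=S\times(0,1)$ and $\alpha=0$, each solution of the planar perfect-slip equations on $S$ solves \eqref{eq:nse} for every $f$, because $Ju$ is a gradient. So rotation by itself removes none of the instabilities of planar flow. Every such solution with bounded force and bounded $\rH^1$ norm is covered by (i), for arbitrary three-dimensional $v_0$.
\end{enumerate}
Proposition~\ref{prop:failure} shows that Theorem~\ref{thm:sync} is false if the condition on $f$ is dropped. Remark~\ref{rem:columns} shows that Theorem~\ref{thm:waves} can fail if only part of the surface is observed.

The same mechanism works in the planar setting of \cite{DP}, once the Coriolis parameter varies with latitude. There an arbitrary arc suffices, and no regularity hypothesis is needed. The thresholds are not explicit.

\begin{thm}[Coastal observations on the $\beta$-plane]\label{thm:beta}
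Let $\Omega\subset\R^2$ be a smooth bounded connected domain and $\Gamma$ a non-empty open subset of $\partial\Omega$. Let the finite-rank maps $P_\delta$ be uniformly bounded on $\rL^2(\Gamma)$, with $\|P_\delta\phi\|_{Y_\delta}\to\|\phi\|_{\rL^2(\Gamma)}$ for each $\phi$ as $\delta\to0$. Consider \eqref{eq:nse} and \eqref{eq:da} with $Ju:=x_2u^\perp$ and $f=\beta$. For all $\nu>0$ and $G,k\ge1$ there are $\mu_0,\delta_0,C>0$ such that, if
\[
\mu\ge\mu_0,\qquad\delta\le\delta_0,\qquad|\beta|\ge C\sqrt\mu,
\]
then \eqref{eq:sync} holds for every weak solution $u$ satisfying \eqref{eq:G} and every $v_0\in H$.
\end{thm}

If $\alpha>0$, the second bound in \eqref{eq:G} follows from the first after enlarging $G$, independently of $\beta$. Theorem~\ref{thm:beta} then applies to every bounded force and all initial data.

\subsection{Organisation of the paper}
Section~\ref{sec:setting} contains the weak formulation and the energy estimates. Theorems~\ref{thm:waves} and~\ref{thm:coercivity} are proved in Section~\ref{sec:gaps}. Section~\ref{sec:sync} contains the proofs of Theorems~\ref{thm:sync} and~\ref{thm:beta} and the counterexample. A lemma on pressures in Lipschitz domains is proved in Appendix~\ref{sec:appendix}.

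\section{Surface-feedback formulation and error equation}\label{sec:setting}

\subsection{Functional setting and surface observations}
The substitution $u(t)=\nu\tilde u(\nu t)$, $v(t)=\nu\tilde v(\nu t)$ replaces $\nu$ by $1$, divides $f,\alpha,\mu$ by $\nu$, and divides $g$ by $\nu^2$. \emph{From now on $\nu=1$.} Unless stated otherwise, constants depend only on $\Omega$ and $C_P$.

The inner products of $\rL^2(\Omega)$ and $\rL^2(S)$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_S$. They are antilinear in the second argument, and $\|\cdot\|_S$ is the norm of $\rL^2(S)$. Since $\Omega$ is Lipschitz, $H$ is the orthogonal complement of $\nabla\rH^1(\Omega)$, see \cite[Chapter I]{Temam}. Fields in $V$ are tangent to $\partial\Omega$, so $T_\Gamma z$ is the full trace of $z$ on $\Gamma$. Put
\[
a_\alpha(z,\phi):=2(D(z),D(\phi))+\alpha(z,\phi)_{\rL^2(\partial\Omega)},\qquad
b(u,z,\phi):=((u\cdot\nabla)z,\phi),
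\]
and $a_{\mu,\delta}(z,\phi):=a_\alpha(z,\phi)+\mu(P_\delta T_\Gamma z,P_\delta T_\Gamma\phi)_{Y_\delta}$. For $u,z,\phi\in V$ we have $b(u,z,\phi)=-b(u,\phi,z)$.

\begin{exa}[Cell averages and surface modes]\label{exa:cells}
Partition $\Gamma$ into cells $\Gamma_j$ of diameter at most $\delta$ and area at least $c\delta^2$. Let $P_\delta$ be the orthogonal projection onto fields that are constant on each cell. Then
\[
\|\phi-P_\delta\phi\|_{\rL^2(\Gamma)}^2\le\sum_j\frac1{|\Gamma_j|}\iint_{\Gamma_j\times\Gamma_j}|\phi(x)-\phi(y)|^2
\le\frac\delta c\iint_{\Gamma\times\Gamma}\frac{|\phi(x)-\phi(y)|^2}{|x-y|^3}.
\]
The trace theorem $\rH^1(\Omega)\to\rH^{1/2}(\partial\Omega)$ gives Assumption~\ref{asu:obs}. If $\Gamma$ is flat, one may instead project each component onto the Neumann eigenfunctions of $S$ with eigenvalue at most $\delta^{-2}$.
\end{exa}

\begin{lem}[Korn inequality]\label{lem:korn}
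There are $c_0\in(0,1)$ and $\delta_*>0$ such that, for $\mu\ge1$ and $\delta\le\delta_*$,
\begin{equation}\label{eq:korn}
a_{\mu,\delta}(z,z)\ge c_0\|z\|_{\rH^1}^2\qquad\text{for all }z\in V.
\end{equation}
\end{lem}

\begin{proof}
The zero set of a non-zero rigid motion is contained in a line, so it cannot contain $\Gamma$. Korn's second inequality and the usual compactness argument therefore give
$\|z\|_{\rH^1}^2\le C(\|D(z)\|^2+\|T_\Gamma z\|_{\rL^2(\Gamma)}^2)$.
Apply Assumption~\ref{asu:obs} and absorb the term containing $\delta$.
\end{proof}

\subsection{Reference and assimilated systems}
A \emph{weak solution} of \eqref{eq:da} is a weakly continuous map $v:[0,\infty)\to H$, belonging to $\rL^2_\loc([0,\infty);V)$, such that $v(0)=v_0$ and
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm dt}(v,\phi)+a_{\mu,\delta}(v,\phi)+f(Jv,\phi)+b(v,v,\phi)=\langle g,\phi\rangle+\mu(y_\delta,P_\delta T_\Gamma\phi)_{Y_\delta}
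\end{equation}
for all $\phi\in V$. It is a \emph{Leray--Hopf solution} if
\begin{equation}\label{eq:LH}
\tfrac12\|v(t)\|^2+\int_s^ta_{\mu,\delta}(v,v)\le\tfrac12\|v(s)\|^2+\int_s^t\bigl(\langle g,v\rangle+\mu(y_\delta,P_\delta T_\Gamma v)_{Y_\delta}\bigr)
\end{equation}
for all $t\ge s$ and all $s$ in a set of full measure containing $0$. We call these $s$ \emph{admissible}. The definitions for \eqref{eq:nse} are obtained by setting $\mu=0$.

The feedback is a bounded non-negative form on $V$, and $J$ is bounded and skew. Hence the Galerkin method \cite[Chapter III]{Temam} gives a Leray--Hopf solution for every $v_0\in H$ and $y_\delta\in\rL^2_\loc([0,\infty);Y_\delta)$. Every weak solution has its time derivative in $\rL^{4/3}_\loc([0,\infty);V')$. If $u\in\rL^4_\loc([0,\infty);V)$, then $u'\in\rL^2_\loc([0,\infty);V')$ and $u$ satisfies the energy equality.

In the next two lemmas, $u\in\rL^4_\loc([0,\infty);V)$ is a weak solution of \eqref{eq:nse}, $v$ is a Leray--Hopf solution of \eqref{eq:da}, $\mu\ge1$, and \eqref{eq:korn} holds.

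\begin{lem}[Bounds independent of the rotation]\label{lem:bounds}
Assume \eqref{eq:G}. There is $t_0$, depending on $u$, $G$, $\mu$ and an upper bound for $\|v_0\|$, such that for $t\ge t_0$
\begin{equation}\label{eq:bounds}
\int_t^{t+1}\|u\|_{\rH^1}^2\le CG^2,\qquad \|u(t)\|+\|v(t)\|\le C\sqrt\mu\,G .
\end{equation}
\end{lem}

\begin{proof}
The energy equality and Korn's second inequality give
\[
c\int_t^{t+1}\|u\|_{\rH^1}^2\le\|u(t)\|^2+C\int_t^{t+1}(G^2+\|u\|^2),
\]
which proves the first bound. By \eqref{eq:korn} and Young's inequality, the last integrand in \eqref{eq:LH} is at most $\frac12a_{\mu,\delta}(v,v)+C(G^2+\mu\|u\|_{\rH^1}^2)$. Since \eqref{eq:LH} holds from $s=0$ and from almost every $s$, Gronwall's lemma gives
\[
\|v(t)\|^2\le e^{-c_0t}\|v_0\|^2+C\int_0^te^{-c_0(t-s)}\bigl(G^2+\mu\|u(s)\|_{\rH^1}^2\bigr)\dd s .
\]
The second bound follows from this and the first.
\end{proof}

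\subsection{Assimilation error and energy inequality}

\begin{lem}[Error inequality]\label{lem:error}
There is a constant $C_1$ such that, with $m(t):=C_1\|D(u(t))\|^4$, the error satisfies
\begin{equation}\label{eq:error}
\|w(t)\|^2+\int_s^ta_{\mu,\delta}(w,w)\le\exp\Bigl(\int_s^tm\Bigr)\|w(s)\|^2
\end{equation}
for all admissible $s$ and all $t\ge s$.
\end{lem}

\begin{proof}
This is the weak-strong argument of \cite{Serrin}. The regularity recalled above allows the product rule $(u,v)'=\langle u',v\rangle+\langle v',u\rangle$. Integrate it over $(s,t)$, and subtract the result from the sum of \eqref{eq:LH} and the energy equality for $u$. The force and Coriolis terms cancel, and $b(v,v,u)+b(u,u,v)=-b(w,u,w)$. Thus
\[
\tfrac12\|w(t)\|^2+\int_s^ta_{\mu,\delta}(w,w)\le\tfrac12\|w(s)\|^2-\int_s^t(D(u)w,w).
\]
By Ladyzhenskaya's inequality, \eqref{eq:korn} and Young's inequality,
\[
|(D(u)w,w)|\le C\|D(u)\|\,\|w\|^{1/2}\|w\|_{\rH^1}^{3/2}\le\tfrac12a_{\mu,\delta}(w,w)+\tfrac12m\|w\|^2 .
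\]
So the left-hand side $E(t)$ of \eqref{eq:error} satisfies $E(t)\le\|w(s)\|^2+\int_s^tmE$, and Gronwall's lemma applies.
\end{proof}

\section{Coercivity generated by rotation and surface feedback}\label{sec:gaps}

For $\omega\in\R$ let $M:=\omega\,\mathrm{Id}-iJ$. This Hermitian matrix has eigenvalues $\omega-1,\omega,\omega+1$, and
\[
i\omega z+Jz=iMz .
\]

\subsection{Vertical primitives and the surface pressure}
For $\phi\in\rL^2(\Omega)$ define
\[
I\phi(x):=\int_{h_-(x_h)}^{x_3}\phi(x_h,\zeta)\dd\zeta,\qquad
I^*\phi(x):=\int_{x_3}^{h_+(x_h)}\phi(x_h,\zeta)\dd\zeta .
\]
These operators are bounded on $\rL^2(\Omega)$ and adjoint to each other. For $\phi\in\rH^1(\Omega)$, let $\phi_+\in\rL^2(S)$ be the trace on $\Gamma$, viewed as a function of $x_h$. Let $N:=(-\nabla h_+,1)\in\rL^\infty(S)$. Then $I^*\phi\in\rH^1(\Omega)$, with
\begin{equation}\label{eq:commute}
\nabla I^*\phi=I^*\nabla\phi-\phi_+N,\qquad (I^*\phi)_+=0 .
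\end{equation}
For $\phi\in\rC^\infty(\R^3)$ this is the Leibniz rule, and the general case follows by density. The bottom $h_-$ is not differentiated here, or anywhere below.

To $z\in H_\CC$ we associate its primitive from the bottom and its depth integral,
\[
A:=Iz,\qquad Z(x_h):=\int_{h_-(x_h)}^{h_+(x_h)}z(x_h,\zeta)\dd\zeta .
\]
Then $I^*z=Z-A$ and $\|A\|+\|Z\|_S\le C\|z\|$.

\begin{lem}[Two identities]\label{lem:identities}
For $z\in H_\CC$ and $\phi\in\rH^1(\Omega)$,
\begin{gather}
(\nabla\phi,A)=(\phi_+,Z\cdot N)_S,\label{eq:green}\\
(MZ,Z)_S=\omega\|Z\|_S^2 .\label{eq:definite}
\end{gather}
\end{lem}

\begin{proof}
Since $z$ is orthogonal to gradients, \eqref{eq:commute} gives
\[
0=(\nabla I^*\phi,z)=(\nabla\phi,A)-(\phi_+,Z\cdot N)_S .
\]
Next, test $z$ with gradients of functions of $x_h$ alone. This shows that $Z_h=(Z_1,Z_2)$, extended by zero, is divergence-free in $\R^2$. Its Fourier transform at $\xi$ is therefore a complex multiple of the real vector $\xi^\perp$. Hence $J\widehat Z\cdot\overline{\widehat Z}=0$ almost everywhere, and $(JZ,Z)_S=0$ by Plancherel's theorem.
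\end{proof}

For $|\omega|<1$ the matrix $M$ is indefinite, which reflects the hyperbolic nature of the Poincar\'e problem. By \eqref{eq:definite}, it has a sign on depth-integrated fields. This is the starting point of the key estimate.

\begin{prop}[The surface pressure controls the pressure]\label{prop:pressure}
Let $|\omega|\le2$, $z\in H_\CC$ and $p\in\rH^1(\Omega)$. Set
\[
r:=iMz+\nabla p,\qquad \eps:=\|p_+\|_S+\|r\|+\|r\|^{1/2}\|z\|^{1/2}.
\]
Then
\begin{equation}\label{eq:pressure}
\|p\|^2\le C\eps\,(\eps+\|z\|).
\end{equation}
\end{prop}

\begin{proof}
On almost every vertical segment, $A$ is absolutely continuous, vanishes at the bottom and equals $Z$ at the top. Since $M$ is Hermitian, $2\Re(Mz\cdot\overline A)=\partial_3(MA\cdot\overline A)$. Integrating against $1$ and $x_3$ gives
\begin{equation}\label{eq:vertical}
2\Re(Mz,A)=(MZ,Z)_S,\qquad 2\Re(x_3Mz,A)=(h_+MZ,Z)_S-(MA,A).
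\end{equation}
We apply \eqref{eq:green} with $\phi=p$, $\phi=x_3p$ and $\phi=I^*p$ in turn.

\emph{Step 1: the depth-integrated velocity.} With $\phi=p$ we get
\[
(r,A)-i(Mz,A)=(p_+,Z\cdot N)_S .
\]
Take imaginary parts and use \eqref{eq:vertical} and \eqref{eq:definite}:
\[
\tfrac12\omega\|Z\|_S^2=\Im(r,A)-\Im(p_+,Z\cdot N)_S .
\]
After multiplication by $\omega$, this yields
$\omega^2\|Z\|_S^2\le C\|r\|\|z\|+C\|p_+\|_S\,|\omega|\|Z\|_S$. Therefore
\begin{equation}\label{eq:Z}
|\omega|\,\|Z\|_S\le C\eps .
\end{equation}

\emph{Step 2: vertical dilation.} With $\phi=x_3p$ we get
\[
(p,A_3)+(x_3r,A)-i(x_3Mz,A)=(h_+p_+,Z\cdot N)_S .
\]
Take imaginary parts and use the second identity in \eqref{eq:vertical}. Since $\|Z\|_S\le C\|z\|$, we find
\begin{equation}\label{eq:dilation}
\bigl|\Im(p,A_3)+\tfrac12(MA,A)\bigr|\le C(\eps+\|Z\|_S)\|z\| .
\end{equation}

\emph{Step 3: removing the indefinite term.} With $\phi=I^*p$, formulas \eqref{eq:commute} and \eqref{eq:green} give
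\[
\bigl(I^*r-iM(Z-A)-p_+N,\,A\bigr)=0 .
\]
Hence $|(MA,A)|\le C(\eps+\|Z\|_S)\|z\|$. Insert this in \eqref{eq:dilation}, multiply by $|\omega|$, and use \eqref{eq:Z}:
\begin{equation}\label{eq:flux}
|\omega\Im(p,A_3)|\le C\eps\|z\| .
\end{equation}

\emph{Step 4: the vertical momentum equation.} The third component of $Jz$ is zero, so $\partial_3p=r_3-i\omega z_3$. Integrating down from the surface,
\[
p+i\omega A_3=p_+-I^*r_3+i\omega Z_3 .
\]
By \eqref{eq:Z}, the right-hand side has norm at most $C\eps$. With \eqref{eq:flux} we obtain
\[
\|p\|^2=\Re(p,p+i\omega A_3)-\omega\Im(p,A_3)\le C\eps\|p\|+C\eps\|z\|,
\]
and \eqref{eq:pressure} follows.
\end{proof}

We never divided by $\omega$, so the estimate is uniform near the geostrophic frequency $\omega=0$.

\subsection{Surface observability of inertial waves}
The pressure controls $Mz$, but $M$ is singular at $\omega=0,\pm1$. Incompressibility recovers the missing component.

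\begin{lem}\label{lem:polarisation}
For all $\omega\in\R$ and $z\in V_\CC$, we have $\|z\|^2\le C\|Mz\|\,\|z\|_{\rH^1}$.
\end{lem}

\begin{proof}
The vectors $e_3$ and $(1,\pm i,0)/\sqrt2$ form an orthonormal eigenbasis of $M$. Let $e$ be one of them whose eigenvalue has least modulus. The other two eigenvalues have modulus at least $1/2$. Write $z=\sigma e+z'$ with $\sigma=z\cdot\overline e$. Then $\|z'\|\le2\|Mz\|$.

The operator $\overline e\cdot\nabla$ is either $\partial_3$ or a Cauchy--Riemann operator in $x_h$. In both cases it has a fundamental solution on $\R^3$ that is a locally finite measure: length on a vertical half-line, or the Cauchy kernel on the plane $x_3=0$. Convolve this measure with an $\rH^1$ extension of $\sigma$ supported in a fixed ball. We obtain $q$ with
\[
\overline e\cdot\nabla q=\sigma\ \text{ in }\Omega,\qquad\|q\|_{\rH^1(\Omega)}\le C\|z\|_{\rH^1}.
\]
Then $0=(z,\nabla q)=\|\sigma\|^2+(z',\nabla q)$. Thus $\|z\|^2=\|\sigma\|^2+\|z'\|^2\le C\|z'\|\|z\|_{\rH^1}$.
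\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:waves}]
Let $\|z\|_{\rH^1}=1$, and set
\[
\rho:=\|iMz\|_*,\qquad\eta:=\|T_\Gamma z\|_{\rL^2(\Gamma)}+\rho^{1/6}.
\]
Since $\|z\|\le1$, estimate \eqref{eq:waves} is trivial if $\|z\|\le\eta$. So we assume $\eta\le\|z\|\le1$.

Suppose first that $|\omega|>2$. Apply Lemma~\ref{lem:regular-pressure} to $F=iMz/\omega$, for which $\|F\|_{\rH^1}\le3/2$ and $\|F\|_*\le\rho$. With the resulting $p$,
\[
\tfrac12\|z\|^2\le|(F,z)|=|(F+\nabla p,z)|\le C\rho^{1/3}\|z\|,
\]
which implies \eqref{eq:waves}.

Now let $|\omega|\le2$. Lemma~\ref{lem:regular-pressure}, applied to $F=iMz$, gives $p$ such that $r=iMz+\nabla p$ satisfies
\[
\|p\|_{\rH^2}+\|r\|_{\rH^1}\le C,\qquad\|r\|\le C\rho^{1/3}\le C\eta^2 .
\]
The trace inequality $\|r\|_{\rL^2(\partial\Omega)}^2\le C\|r\|\|r\|_{\rH^1}$ gives $\|r\|_{\rL^2(\Gamma)}\le C\eta$. Hence $\nabla p=r-iMz$ satisfies $\|\nabla p\|_{\rL^2(\Gamma)}\le C\eta$. Since $p\in\rH^2(\Omega)$, we have $p_+\in\rH^1(S)$, with
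\[
\nabla p_+=(\nabla_hp)_++(\partial_3p)_+\nabla h_+ .
\]
Subtract from $p$ the mean of $p_+$, which preserves the bound $\|p\|_{\rH^2}\le C$. Poincar\'e's inequality on $S$ then gives $\|p_+\|_S\le C\eta$.

Thus $\eps\le C\eta$ in Proposition~\ref{prop:pressure}, and so $\|p\|^2\le C\eta\|z\|$. By Lemma~\ref{lem:polarisation} and the inequality $\|\nabla p\|^2\le C\|p\|\|p\|_{\rH^2}$,
\[
\|z\|^2\le C(\|r\|+\|\nabla p\|)\le C(\eta^2+\|p\|^{1/2})\le C(\eta\|z\|)^{1/4}.
\]
Taking fourth powers proves \eqref{eq:waves}.

For the last assertion, normalise $p_+=0$. If $|\omega|>2$, then $(Mz,z)=0$ forces $z=0$. Otherwise Proposition~\ref{prop:pressure} gives $p=0$, and hence $Mz=0$. So $z=\sigma e$, with $e$ as in Lemma~\ref{lem:polarisation}. The extension of $z$ by zero is divergence-free in $\R^3$, so that $(e\cdot\xi)\widehat\sigma(\xi)=0$ almost everywhere. Therefore $\sigma=0$.
\end{proof}

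\begin{rem}[Taylor columns]\label{rem:columns}
Suppose that $h_\pm$ are constant on a disc $B\subset S$, and let $\psi\in\rC_c^\infty(B)$. Then $z=(\nabla^\perp\psi,0)$ belongs to $V$, and $Jz$ is a gradient. The trace of $z$ on $\Gamma$ is supported above $B$. So, in such a basin, Theorem~\ref{thm:waves} fails if the surface above $B$ is not observed.
\end{rem}

\subsection{Rotation-induced coercivity}
We first put Theorem~\ref{thm:waves} in quadratic form.

\begin{lem}\label{lem:hautus}
There is $C$ such that, if $k\ge1$, $\mu\ge Ck^7$ and $\delta\le C^{-1}k^{-7}$, then \eqref{eq:korn} holds and
\begin{equation}\label{eq:hautus}
k\|z\|^2\le\tfrac12a_{\mu,\delta}(z,z)+\Lambda^2\|i\omega z+Jz\|_*^2\qquad\text{for all }z\in V_\CC,\ \omega\in\R,
\end{equation}
with $\Lambda=Ck^{21}$.
\end{lem}

\begin{proof}
For large $C$, Lemma~\ref{lem:korn} applies. Normalise $\|z\|_{\rH^1}=1$ and put $\rho=\|i\omega z+Jz\|_*$. By \eqref{eq:korn}, we may assume $\|z\|^2>c_0/(2k)$. Theorem~\ref{thm:waves} and Assumption~\ref{asu:obs} give
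\[
\|z\|^{14}\le C'\bigl(\|P_\delta T_\Gamma z\|_{Y_\delta}^2+\delta+\rho^{1/3}\bigr).
\]
If $\delta k^7$ is small enough, then $C'\delta\le\frac12\|z\|^{14}$. Hence either $\|z\|^{14}\le4C'\|P_\delta T_\Gamma z\|_{Y_\delta}^2$ or $\|z\|^{84}\le(4C')^6\rho^2$. By the lower bound on $\|z\|$, these imply respectively
\[
k\|z\|^2\le C''k^7\|P_\delta T_\Gamma z\|_{Y_\delta}^2\qquad\text{or}\qquad k\|z\|^2\le C''k^{42}\rho^2 .
\]
Each of these gives \eqref{eq:hautus} when $C$ is large.
\end{proof}

The seminorm $\|\cdot\|_*$ involves only compactly supported test fields, so it does not see the boundary terms, however large $\mu$ and $\alpha$ are. It is also weak enough for the non-linear term to be estimated in the energy class.

\begin{prop}[From frequencies to time intervals]\label{prop:time}
Assume \eqref{eq:korn}, and assume \eqref{eq:hautus} for some $k\ge1$ and $\Lambda>0$. Let $u,v$ be weak solutions with $\|u\|+\|v\|\le R$ on $(s,s+\ell)$, where $\ell=6/k$. There is $C_2=C_2(\Omega,c_0)$ such that \eqref{eq:coercivity} holds whenever $|f|\ge C_2\Lambda(k+R)$.
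\end{prop}

\begin{proof}
Let $X$ be the closure of $\cV$ in $\rH^2(\Omega)$. Then $\|\cdot\|_*$ is the norm of the Hilbert space $X'$. Subtract the weak formulations, with a test field $\phi\in\cV$. The boundary terms vanish, and we obtain $w'+fJw=F$ in $X'$, where
\[
\langle F,\phi\rangle=-2(D(w),D(\phi))+b(v,\phi,w)+b(w,\phi,u).
\]
The last two terms are bounded by $(\|v\|+\|u\|)\|\nabla\phi\|_{\rL^4}\|w\|_{\rL^4}$. Hence $\|F\|_*\le C(1+R)\|w\|_{\rH^1}$ on $(s,s+\ell)$.

Let $\chi(t)=\sin(\pi(t-s)/\ell)$ on $(s,s+\ell)$ and $\chi=0$ elsewhere. This function is Lipschitz, with $|\chi'|\le k$. The field $W=\chi w\in\rL^2(\R;V)$ satisfies, on all of $\R$,
\[
W'+fJW=\Phi:=\chi F+\chi'w,\qquad\|\Phi\|_*\le C(k+R)\|w\|_{\rH^1}\mathbf 1_{(s,s+\ell)} .
\]
The Fourier transform in time gives
\[
\bigl\|i(\tau/f)\widehat W(\tau)+J\widehat W(\tau)\bigr\|_*=|f|^{-1}\|\widehat\Phi(\tau)\|_*\qquad\text{for almost every }\tau\in\R .
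\]
Apply \eqref{eq:hautus} to $z=\widehat W(\tau)$ and $\omega=\tau/f$, and integrate in $\tau$. By Plancherel's theorem and \eqref{eq:korn},
\[
k\int_\R\chi^2\|w\|^2\dd t\le\Bigl(\frac12+\frac{C\Lambda^2(k+R)^2}{c_0f^2}\Bigr)\int_s^{s+\ell}a_{\mu,\delta}(w,w)\dd t .
\]
The bracket is at most $1$ if $C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coercivity}]
Combine Lemma~\ref{lem:hautus} with Proposition~\ref{prop:time}, and undo the scaling.
\end{proof}

\section{Exponential synchronisation and further regimes}\label{sec:sync}

\subsection{The synchronisation theorem}

\begin{lem}[Decay from averaged coercivity]\label{lem:decay}
Suppose that \eqref{eq:error} holds with some non-negative $m\in\rL^1_\loc([0,\infty))$, and that \eqref{eq:coercivity} holds, with $\ell=6/k$, for every $s\ge t_0$. Then
\[
\|w(t)\|^2\le\exp\Bigl(1-\frac k6(t-t_0-1)+2\int_0^tm\Bigr)\|w(0)\|^2\qquad\text{for all }t\ge0 .
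\]
\end{lem}

\begin{proof}
Let $s\ge t_0$ be admissible, and put $m_s=\int_s^{s+\ell}m$. By \eqref{eq:error}, we have $\|w(s+\ell)\|^2\le e^{m_s}\|w(t)\|^2$ for almost every $t\in(s,s+\ell)$. The weight in \eqref{eq:coercivity} has integral $\ell/2=3/k$. Therefore
\[
3e^{-m_s}\|w(s+\ell)\|^2\le\int_s^{s+\ell}a_{\mu,\delta}(w,w)\le e^{m_s}\|w(s)\|^2,
\]
and so
\begin{equation}\label{eq:step}
\|w(s+\ell)\|^2\le e^{2m_s-1}\|w(s)\|^2 .
\end{equation}
Choose $s_0\in(t_0,t_0+1)$ such that $s_0+j\ell$ is admissible for every integer $j\ge0$. Almost every $s_0$ has this property. For $t\le s_0$ the claim follows from \eqref{eq:error}. For $t>s_0$ let $j=\lfloor(t-s_0)/\ell\rfloor$. Use \eqref{eq:error} on $(0,s_0)$ and on $(s_0+j\ell,t)$, and use \eqref{eq:step} on the $j$ intervals in between. This gives
\[
\|w(t)\|^2\le\exp\Bigl(-j+2\int_0^tm\Bigr)\|w(0)\|^2,
\]
and $j\ge\frac k6(t-t_0-1)-1$.
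\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
Take the constant $C$ of the theorem large. Then \eqref{eq:korn} holds, and Lemma~\ref{lem:bounds} gives $\|u\|+\|v\|\le R:=C'\sqrt\mu\,G$ for $t\ge t_0$, where we may take $C'\ge1$. Since $\mu\ge k^7$, we have $R\ge k$. Thus \eqref{eq:thresholds} implies the hypotheses of Theorem~\ref{thm:coercivity}, with $24k$ in place of $k$, for all $s\ge t_0$. Lemmas~\ref{lem:error} and~\ref{lem:decay} yield
\[
\|w(t)\|^2\le\exp\Bigl(1-4k(t-t_0-1)+2C_1\int_0^t\|D(u)\|^4\Bigr)\|w(0)\|^2 .
\]
Since $C_1M_u^D<k$, the function $C_1\int_0^t\|D(u)\|^4-kt$ is bounded above on $[0,\infty)$. Hence $\|w(t)\|^2\le K^2e^{-2kt}\|w(0)\|^2$.
\end{proof}

\subsection{Failure without fast rotation}
We call the observations \emph{axisymmetric} if $\Omega$ and the quadratic form $\|P_\delta T_\Gamma z\|_{Y_\delta}^2$ are invariant under rotations about the $x_3$-axis. On an annulus, the surface modes of Example~\ref{exa:cells} have this property. The next result uses a self-adjoint case of the centrifugal instability of circular flows.

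\begin{prop}\label{prop:failure}
Let $\Omega=\{1<|x_h|<2,\ 0<x_3<1\}$ and $\alpha=0$. Let the observations be axisymmetric and satisfy Assumption~\ref{asu:obs}. There is $C$ such that, for all $f\in\R$, $\mu\ge1$ and $\delta\le\delta_*$, there exist a steady force $g$, a steady solution $u$ of \eqref{eq:nse} and a steady solution $v\ne u$ of \eqref{eq:da}, with
\[
\|g\|_{V'}+\|D(u)\|\le C,\qquad\|u\|\le C(1+|f|).
\]
\end{prop}

For $f=0$, the numbers $G$ and $M_u^D$ of these flows are bounded independently of $\mu$ and $\delta$. So no choice of gain and resolution can replace the rotation in Theorem~\ref{thm:sync}.

\begin{proof}
Use cylindrical coordinates $(r,\theta,x_3)$, and let $U=(\lambda r^{-3}-\frac f2r)e_\theta$, with $\lambda>0$ to be chosen. For an axisymmetric field $w$,
\begin{align*}
(U\cdot\nabla)w+(w\cdot\nabla)U+fJw
&=-\Bigl(\frac{2U_\theta}r+f\Bigr)w_\theta e_r+\Bigl(U_\theta'+\frac{U_\theta}r+f\Bigr)w_re_\theta\\
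&=-2\lambda r^{-4}(w_\theta e_r+w_re_\theta).
\end{align*}
Consider the symmetric form $Q(w,\phi)=2\int_\Omega r^{-4}(w_\theta\phi_r+w_r\phi_\theta)\dd x$. Define $1/\lambda$ as the supremum of $Q(w,w)/a_{\mu,\delta}(w,w)$ over non-zero axisymmetric $w\in V$. Testing with a fixed axisymmetric $w\in\cV$ such that $w_\theta=w_r\not\equiv0$ shows that $\lambda\le C$, uniformly in $\mu$ and $\delta$.

By \eqref{eq:korn} and compactness, the supremum is finite and attained at some $w\neq0$. This field satisfies $a_{\mu,\delta}(w,\phi)=\lambda Q(w,\phi)$ for axisymmetric $\phi$. Both forms are rotation invariant, so averaging over rotations extends the identity to all $\phi\in V$. That is,
\begin{equation}\label{eq:neutral}
a_{\mu,\delta}(w,\phi)+f(Jw,\phi)+b(U,w,\phi)+b(w,U,\phi)=0\qquad\text{for all }\phi\in V .
\end{equation}
Set $u=U-w/2$ and $v=U+w/2$, and define
\[
\langle g,\phi\rangle:=a_0(u,\phi)+f(Ju,\phi)+b(u,u,\phi).
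\]
Then $u$ solves \eqref{eq:nse}. Since $b(v,v,\cdot)-b(u,u,\cdot)=b(U,w,\cdot)+b(w,U,\cdot)$, identity \eqref{eq:neutral} says that $v$ solves \eqref{eq:weak}.

Finally, $D(re_\theta)=0$ gives $\|D(U)\|\le C$, and $fJU+(U\cdot\nabla)U$ is a gradient. So the stated bounds hold for $U$ and for the force generated by $U$. They hold for $u$ and $g$ if $w$ is normalised to be small enough in $V$.
\end{proof}

\subsection{Coastal observations on the $\beta$-plane}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Here constants may also depend on $\Gamma$. We verify \eqref{eq:korn} and \eqref{eq:hautus} by compactness, and then repeat the argument above.

\emph{Step 1: the observations.} For each $\eps>0$ and all sufficiently small $\delta$,
\begin{equation}\label{eq:dense}
\|T_\Gamma z\|_{\rL^2(\Gamma)}^2\le2\|P_\delta T_\Gamma z\|_{Y_\delta}^2+\eps\|z\|_{\rH^1}^2\qquad\text{for all }z\in V .
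\end{equation}
Otherwise there are $\delta_j\to0$ and fields $z_j$ with $\|z_j\|_{\rH^1}=1$ that violate \eqref{eq:dense}. Along a subsequence, $T_\Gamma z_j\to\phi$ in $\rL^2(\Gamma)$. By the hypotheses on $P_\delta$, we get $\|P_{\delta_j}T_\Gamma z_j\|_{Y_{\delta_j}}\to\|\phi\|_{\rL^2(\Gamma)}$. Then $\|\phi\|_{\rL^2(\Gamma)}^2\ge2\|\phi\|_{\rL^2(\Gamma)}^2+\eps$, which is impossible.

A non-zero planar rigid motion has at most one zero. So \eqref{eq:korn} follows from \eqref{eq:dense}, as in Lemma~\ref{lem:korn}, for $\mu\ge1$ and small $\delta$.

\emph{Step 2: Rossby waves.} We claim that for every $L>0$ there is $\Lambda$ such that
\begin{equation}\label{eq:rossby}
L\|z\|^2\le\|z\|_{\rH^1}^2+\Lambda^2\bigl(\|T_\Gamma z\|_{\rL^2(\Gamma)}^2+\|i\omega z+Jz\|_*^2\bigr)
\end{equation}
for all $z\in V_\CC$ and $\omega\in\R$. If not, there are $\omega_j$ and $z_j$, with $\|z_j\|=1$ and $\|z_j\|_{\rH^1}^2\le L$, for which the bracket tends to zero. A subsequence of $(z_j)$ converges weakly in $V_\CC$ and strongly in $H_\CC$ to a field $z$ with $\|z\|=1$ and $T_\Gamma z=0$.

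If $(\omega_j)$ is unbounded, division by $\omega_j$ shows that $z$ is orthogonal to $\cV$, so that $z=0$. Hence we may assume $\omega_j\to\omega$, and then $i\omega z+x_2z^\perp$ has zero curl. Write $z=\nabla^\perp\psi$, where $\psi\in\rH^2(\Omega)\subset\rC(\overline\Omega)$ is constant on each of the finitely many components of $\partial\Omega$. Then
\[
i\omega\Delta\psi+\partial_1\psi=0\ \text{ in }\Omega,\qquad\nabla\psi=0\ \text{ on }\Gamma .
\]
If $\omega=0$, then $\psi$ is constant on horizontal segments, and these end on $\partial\Omega$. So $\psi$ takes finitely many values, and is constant. If $\omega\ne0$, extend $\psi$ by its boundary value across a small arc of $\Gamma$. The extension is an $\rH^2$ solution of an elliptic equation with constant coefficients. It is therefore analytic, and it is constant on an open set, so again $\psi$ is constant. In both cases $z=0$, which is a contradiction.

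\emph{Step 3: conclusion.} Given $k$, take $L=8k/c_0$ in \eqref{eq:rossby} and $\eps=\Lambda^{-2}$ in \eqref{eq:dense}. Multiplying by $c_0/8$ and using \eqref{eq:korn}, we obtain \eqref{eq:hautus} for $\mu\ge\max\{1,\Lambda^2\}$ and small $\delta$.

In two dimensions all weak solutions satisfy the energy equality, and $\|w\|_{\rL^4}^2\le C\|w\|\|w\|_{\rH^1}$. So Lemmas~\ref{lem:bounds} and~\ref{lem:error} hold for all weak solutions, now with $m=C_1\|D(u)\|^2$. By \eqref{eq:bounds}, the long-time average of $m$ is at most $CG^2$. After increasing $k$, we may assume that it is less than $k$. The proofs of Proposition~\ref{prop:time} and Lemma~\ref{lem:decay} are unchanged. Apply them with $24k$ in place of $k$ and with $R=C'\sqrt\mu\,G$, as in the proof of Theorem~\ref{thm:sync}. The required condition $|\beta|\ge C_2\Lambda(24k+R)$ follows from $|\beta|\ge C\sqrt\mu$, with $C$ depending on $k$ and $G$.
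\end{proof}

\appendix
\section{An auxiliary analytical result}\label{sec:appendix}

On a Lipschitz domain, the Helmholtz pressure of an $\rH^1$ field need not belong to $\rH^2$. We construct a substitute from three known facts. Below, $\rH^s(\Omega)$ is the space of restrictions of elements of $\rH^s(\R^3)$. For $s=-1,-2$ it is the dual of $\rH_0^{-s}(\Omega)$.
\begin{enumerate}[(a)]
\item On a bounded connected Lipschitz domain, Bogovski\u\i's operator $\mathcal B$ maps each $\psi\in\rC_c^\infty(\Omega)$ of mean zero to a field in $\rC_c^\infty(\Omega)$, with $\nabla\cdot\mathcal B\psi=\psi$ and $\|\mathcal B\psi\|_{\rH^2}\le C\|\psi\|_{\rH^1}$. See \cite[Section III.3]{Galdi}.
\item Let $\mathcal O$ be a bounded domain that is starlike with respect to a ball $B$, and let $\theta\in\rC_c^\infty(B)$ have integral one. There is an operator $\mathcal R$, bounded from $\rH^s(\mathcal O;\CC^3)$ to $\rH^{s+1}(\mathcal O)$ for every $s\in\R$, such that $\mathcal R\nabla q=q-\langle q,\theta\rangle$. See \cite[(3.12), Corollary 3.4 and Remark 3.5]{CM}.
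\item A bounded Lipschitz domain has an extension operator that is bounded on all the spaces $\rH^s$ at once \cite{Rychkov}. In particular, $\|r\|\le C\|r\|_{\rH^{-2}}^{1/3}\|r\|_{\rH^1}^{2/3}$.
\end{enumerate}

\begin{lem}[A regular approximate pressure]\label{lem:regular-pressure}
Let $\Omega\subset\R^3$ be a bounded connected Lipschitz domain. For every $F\in\rH^1(\Omega;\CC^3)$ there is $p\in\rH^2(\Omega)$ such that
\[
\|p\|_{\rH^2}\le C\|F\|_{\rH^1},\qquad\|F+\nabla p\|\le C\|F\|_*^{1/3}\|F\|_{\rH^1}^{2/3}.
\]
\end{lem}

\begin{proof}
Cover $\overline\Omega$ by finitely many open sets $U_j$ such that each $\Omega\cap U_j$ is starlike with respect to a ball. Let $\theta_j$ and $\mathcal R_j$ be as in (b). Let $\chi_j\in\rC_c^\infty(U_j)$ satisfy $\sum_j\chi_j=1$ on $\overline\Omega$.

By the Hahn--Banach theorem, there is $F_0\in\rH^{-2}(\Omega;\CC^3)$ that agrees with $F$ on $\cV$ and satisfies $\|F_0\|_{\rH^{-2}}\le C\|F\|_*\le C\|F\|$. Define a distribution $q$ by
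\[
\langle q,\psi\rangle:=-\Bigl\langle F_0-F,\ \mathcal B\Bigl(\psi-\theta_1\int_\Omega\psi\Bigr)\Bigr\rangle,\qquad\psi\in\rC_c^\infty(\Omega).
\]
By (a), $\|q\|_{\rH^{-1}}\le C\|F\|$. For every test field $\phi$ we have $\phi-\mathcal B(\nabla\cdot\phi)\in\cV$, and hence $\nabla q=F_0-F$. Set
\[
p:=q-\sum_j\chi_j\mathcal R_jF_0=\sum_j\chi_j\bigl(\langle q,\theta_j\rangle-\mathcal R_jF\bigr),
\]
where the equality follows from (b). The second expression gives $\|p\|_{\rH^2}\le C\|F\|_{\rH^1}$, and so $\|F+\nabla p\|_{\rH^1}\le C\|F\|_{\rH^1}$. The first expression gives
\[
F+\nabla p=F_0-\nabla\sum_j\chi_j\mathcal R_jF_0,
\]
and so $\|F+\nabla p\|_{\rH^{-2}}\le C\|F\|_*$. We conclude by (c).
\end{proof}

\end{document}
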